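# Optimal Order-Preserving Desensitization of a Feature Column under Distance-Based Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In vertical federated tree boosting, a feature holder sends a randomized ranking of its $n$ values to the label holder. The OpBoost framework of Li et al. protects this ranking with distance-based differential privacy. It bounds the probability of inverting two values at distance $t$ by a quantity of order $(1+\epsilon t)e^{-\epsilon t/2}$. Independent geometric noise does better, with probability $\frac12(1+\tau t)e^{-\epsilon t}$, where $\tau=\tanh(\epsilon/2)$. Both methods treat one value at a time, although the feature holder sees the whole column.

This paper studies all algorithms that give each sample the same protection. We prove that the optimal inversion probability is
$$\Theta\big(\min\{n,\,1+\tau t\}\,e^{-\epsilon t}\big)$$
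for all $n$, $t$ and $\epsilon$, with absolute constants. One algorithm, Joint-map, attains this for all $t$ in time $O(n\log n)$, and it is strictly better than geometric noise on every pair of distinct values in every column. For long columns we also find the exact constant: no algorithm improves on geometric noise by a fraction larger than $(e^\epsilon-1)t/(n-1)$.

## 1 Introduction

Tree boosting chooses its splits from the order of the feature values. OpBoost [1] therefore lets each feature holder perturb its values and send their ranks. Privacy is distance-based: changing one value by $t$ may change the probability of a message by a factor of at most $e^{\epsilon t}$. Utility is the probability $\gamma(t)$ that two values at distance $t$ keep their order. For its algorithm Global-map on a domain $\mathbb D$, Theorem 4.2 of [1] gives
$$1-\gamma(t)\le \frac{(1-q_0^2)t+1}{(1+q_0-q_0^{t+1}-q_0^{|\mathbb D|-t})(1+q_0)}\,q_0^t,\qquad q_0=e^{-\epsilon/2}.\tag{1}$$
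That paper proves no lower bound. Standard geometric noise [4] doubles the exponent in (1), so we take it as the baseline to beat.

**Observation.** Independent noise loses a factor linear in $t$ because two noisy values can meet anywhere between their true positions. The feature holder can see that this has happened and exchange them. Such a repair reads the raw data a second time, so it might be expected to cost privacy. We show that it is free when it is confined to pairs that are well separated from the other noisy values. The remaining loss is then proportional to the number of other samples.

**Contribution.** We obtain three results.

***An algorithm that beats independent noise:*** Joint-map replaces the factor $1+\tau t$ by $1+\min\{\tau t,24(n-2)\}$ at the same $\epsilon$ (Theorems 4.2 and 4.3).

***Matching lower bounds:*** Joint-map is optimal up to an absolute constant for all parameters, and exactly optimal for $n=2$ and as $n\to\infty$ (Theorem 5.1). The bounds cover every way of computing a private ranking, including interaction, correlated noise and a trusted curator.

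***Extensions:*** The sharp bound for long columns holds on average under every i.i.d. distribution of full support (Theorem 5.3). We also obtain the optimal dependence on $n$ and $t$ under the partition-based definition of [1] (Corollary 5.5).

## 2 Preliminaries

### 2.1 Differential Privacy

Let $\mathbb D$ be a finite interval of integers. A *column* is a vector $x\in\mathbb D^n$, with $n\ge2$. A *ranking* is a permutation $\pi$, where $\pi(r)$ is the sample in position $r$.

**Definition 2.1** (*dLDP* [1, 2, 3]). A randomizer $\mathcal M$ on $\mathbb D$ is $\epsilon$-dLDP if $\Pr[\mathcal M(a)\in E]\le e^{\epsilon|a-b|}\Pr[\mathcal M(b)\in E]$ for all $a,b$ and all events $E$.

**Definition 2.2** (*dDP* [2]). An algorithm $\mathcal A$ from columns to rankings is $\epsilon$-dDP if
$$\Pr[\mathcal A(x)=\pi]\le e^{\epsilon|x_i-x_i'|}\Pr[\mathcal A(x')=\pi]$$
for every $\pi$, every $i$, and all columns $x,x'$ that differ only in coordinate $i$. We call $\mathcal A$ *$(\epsilon,\kappa)$-private* if this holds with an extra factor $\kappa\ge1$ on the right.

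Thus $\epsilon$-dDP says that the ranking is an $\epsilon$-dLDP function of each value, whatever the other values are. Sorting independent outputs of an $\epsilon$-dLDP randomizer, with random tie-breaking, is $\epsilon$-dDP.

### 2.2 Order-Preserving Desensitization

**Definition 2.3** (*Inversion probability*). Samples $i,j$ with $x_i<x_j$ are *inverted* if $j$ precedes $i$ in the ranking. For $1\le t<|\mathbb D|$, let $\delta_{\mathcal A}(t)$ be the largest probability that $\mathcal A$ inverts a pair with $x_j-x_i=t$, over all columns and pairs. Let $\delta_n^*(t)$ be the infimum of $\delta_{\mathcal A}(t)$ over all $\epsilon$-dDP algorithms on $\mathbb D^n$.

The order-preserving probability is $\gamma(t)=1-\delta_{\mathcal A}(t)$. As in the proofs of [1], $t$ is the exact distance.

## 3 System Overview

We keep the two roles of OpBoost. Party B holds a column and sends a ranking. Party A holds the labels and searches the ranking for splits. Definition 2.2 describes the protection of each sample against Party A, and Party B may use its entire column to compute the message. Table 1 collects the notation.

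| Symbol | Meaning |
|---|---|
| $q,\ p,\ \tau$ | $e^{-\epsilon}$, $\ 1-q$, $\ (1-q)/(1+q)$ |
| $[y]$ | the integer nearest to $y$ |
| $\ell(y)$ | the probability density $\tau q^{\lvert[y]\rvert}$ on $\mathbb R$ |
| $\delta_{\rm geo}(t)$ | $\frac12(1+\tau t)q^t$ |

*Table 1: Notation.*

## 4 Proposed Algorithms

### 4.1 The Baseline: Geo-Map

Geo-map sorts the values $Y_i=x_i+N_i$, where the $N_i$ are independent with density $\ell$. This is the Tulap distribution [5]. The resulting ranking is that of geometric noise [4] with uniform tie-breaking. Section 4.3 of [1] proposes geometric noise as a faster sampler, but does not compute its $\gamma$.

**Proposition 4.1.** *The randomizer of Geo-map is $\epsilon$-dLDP. It inverts each pair at distance $t$ with probability exactly $\delta_{\rm geo}(t)$.*

*Proof.* See Appendix A.1. ∎

For $\epsilon=0.1$, $|\mathbb D|=100$ and $t=45$, the bound (1) is about $0.160$, while $\delta_{\rm geo}(t)$ is about $0.018$.

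### 4.2 Joint-Map

Joint-map starts from Geo-map. It chooses disjoint adjacent pairs using only the noisy values, and exchanges a chosen pair when both samples have crossed the pair's midpoint.

> **Algorithm 1: Joint-map**
>
> **Input:** a column $x$ and $\epsilon>0$. **Output:** a ranking.
>
> 1. Draw $Y_i=x_i+N_i$ as in Geo-map, and sort these values as $y_1<\dots<y_n$. For $1\le r<n$, *gap $r$* has length $y_{r+1}-y_r$.
> 2. Scan the gaps from shortest to longest. *Select* gap $r$ unless gap $r-1$ or gap $r+1$ is already selected.
> 3. Draw $T_r=(6+4E_r)/p$ for $1\le r<n$, with independent standard exponentials $E_r$. Gap $r$ is *wide* if its length exceeds $T_r$. Gaps $0$ and $n$ count as infinite and wide.
> 4. A selected gap $r$ is *active* if gaps $r-1$ and $r+1$ are both wide.
> 5. For each active gap $r$, let $i$ and $j$ be the samples in positions $r$ and $r+1$. Exchange them if $x_j<(y_r+y_{r+1})/2<x_i$.
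> 6. Return the ranking only.

Step 5 is discontinuous in the data. The random thresholds in Step 3 suppress enough repairs to pay for this.

**Theorem 4.2.** *Joint-map is $\epsilon$-dDP.*

*Proof.* See Appendix A.2. ∎

Every exchange removes one inversion and leaves all other pairs in their relative order. The next theorem measures the gain.

**Theorem 4.3.** *On every column, Joint-map inverts each pair at distance $t\ge1$ with probability strictly less than $\delta_{\rm geo}(t)$, and at most*
$$\tfrac12\big(1+\min\{\tau t,\ 24(n-2)\}\big)\,q^t .$$

*Proof.* See Appendix A.3. ∎

## 5 Theoretical Analysis

### 5.1 Utility Analysis

Our main theorem compares Joint-map with all private algorithms.

**Theorem 5.1.** *For all $\epsilon>0$, $n\ge2$ and $1\le t<|\mathbb D|$,*
$$\tfrac1{64}\min\{n-1,1+\tau t\}\,q^t\ \le\ \delta_n^*(t)\ \le\ 12\min\{n-1,1+\tau t\}\,q^t,\tag{2}$$
$$\Big(1-\frac{(e^\epsilon-1)t}{n-1}\Big)\,\delta_{\rm geo}(t)\ \le\ \delta_n^*(t)\ <\ \delta_{\rm geo}(t).\tag{3}$$
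*Moreover $\delta_2^*(t)=q^t/2$. Joint-map meets all these upper bounds for all $t$ at once. For $(\epsilon,\kappa)$-private algorithms, the lower bound in (2) holds after division by $\kappa^3$.*

The lower bounds come from a random column. Define weights on $\{0,\dots,t\}$ by
$$\nu(0)=\nu(t)=1,\qquad \nu(z)=1-q\quad(0<z<t).$$
Their sum is $|\nu|=(1+q)(1+\tau t)$.

**Lemma 5.2.** *Let $\mathcal A$ be $(\epsilon,\kappa)$-private on $\{0,\dots,t\}^n$, and let $X_1,\dots,X_n$ be i.i.d. with law $\nu/|\nu|$. Let $\bar\delta$ be the average over $i\ne j$ of $\Pr[j\text{ precedes }i\mid X_i=0,X_j=t]$. Then*

*(a) $\displaystyle\bar\delta\ge\frac1{4\kappa^2}\Big(1-\frac{2\tau t}{n-1}\Big)\delta_{\rm geo}(t)$;*

*(b) if $\kappa=1$, then $\displaystyle\bar\delta\ge\Big(1-\frac{(e^\epsilon-1)t}{n-1}\Big)\delta_{\rm geo}(t)$.*

*Proof.* See Appendix A.4. ∎

*Proof of Theorem 5.1.* Theorems 4.2 and 4.3 give the upper bounds. For the lower bounds, translate $\mathbb D$ so that it contains $\{0,\dots,t\}$. Lemma 5.2(b) gives (3).

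For (2), put $s=\min\{t,\lfloor(n-1)/(4\tau)\rfloor\}$. Since $\tau<1$,
$$1+\tau s\ge\min\{1+\tau t,\ (n-1)/4\}.$$
There are a column and samples $i\neq j$ with $x_i=0$ and $x_j=s$ such that $j$ precedes $i$ with probability at least $(1+\tau s)q^s/(16\kappa^2)$. For $s\ge1$ this is Lemma 5.2(a) on $\{0,\dots,s\}$. For $s=0$, use the zero column, on which one of the two orders of a pair has probability at least $1/2$. Raising $x_j$ from $s$ to $t$ multiplies the probability by at least $q^{t-s}/\kappa$. This proves (2) and its version for general $\kappa$.

The zero column also gives $\delta_n^*(t)\ge q^t/2$ for every $n$, which matches Theorem 4.3 when $n=2$. ∎

The conclusion of (3) does not depend on choosing a worst-case column. Given weights $w(a,b)\ge0$, let the *cost* of a ranking be the sum of $w(x_i,x_j)$ over its inverted pairs $x_i<x_j$.

**Theorem 5.3.** *Let the entries of the column be i.i.d. with law $\mu$, where $\mu_0=\min_{z\in\mathbb D}\mu(z)>0$. For all weights $w$, the expected cost of every $\epsilon$-dDP algorithm is at least $1-\frac{e^\epsilon}{(n-1)\mu_0}$ times that of Geo-map.*

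*Proof.* See Appendix A.5. ∎

Letting $n$ grow recovers the exact optimum in the value-by-value model of [1].

**Corollary 5.4.** *Let $\mathcal M$ be $\epsilon$-dLDP with real outputs. For $a<b$ and independent runs, $\Pr[\mathcal M(b)>\mathcal M(a)]\le1-\delta_{\rm geo}(b-a)$.*

*Proof.* Sort $n$ independent outputs of $\mathcal M$, breaking ties uniformly, and apply Lemma 5.2(b) on $\{a,\dots,b\}$. Here $\bar\delta\le\Pr[\mathcal M(b)\le\mathcal M(a)]$ for every $n$. Let $n\to\infty$. ∎

Joint-map is therefore strictly better, on every pair of distinct values, than every such randomizer, including Global-map.

Li et al. also introduce *partition-dLDP*, which allows the ratio $\exp(\lceil t/\theta\rceil\epsilon_{prt}+\theta\epsilon_{ner})$ when a value changes by $t$. Here $\theta$ is the length of a partition. At $t=k\theta$, their bound for Adj-map [1, Theorem 4.6] has exponential rate $e^{-k\epsilon_{prt}/2}$.

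**Corollary 5.5.** *Let $t=k\theta<|\mathbb D|$ with $k\ge1$, and put $H=\min\{n-1,\,1+k\tanh(\epsilon_{prt}/2)\}\,e^{-k\epsilon_{prt}}$. Among ranking algorithms that satisfy the partition ratio in every coordinate, the optimal inversion probability at distance $t$ lies between $e^{-3\theta\epsilon_{ner}}H/64$ and $12H$.*

*Proof.* For the upper bound, run Joint-map with parameter $\epsilon_{prt}$ on the partition indices. Changing a value by $d$ changes its index by at most $\lceil d/\theta\rceil$, and values at distance $k\theta$ have indices at distance $k$. For the lower bound, restrict the inputs to a progression of $k+1$ values with step $\theta$. On its indices the algorithm is $(\epsilon_{prt},e^{\theta\epsilon_{ner}})$-private, so Theorem 5.1 applies. ∎

### 5.2 Efficiency Analysis

Joint-map draws $O(n)$ random variables and sorts twice, so it uses $O(n\log n)$ operations on real numbers. Its message is one permutation, of $O(n\log n)$ bits. Neither count depends on $|\mathbb D|$.

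## 6 Discussion

### 6.1 Choice of Algorithm

Joint-map gains an unbounded factor over Geo-map as $\tau t/n\to\infty$. This is the regime of short columns and very distant pairs. For long, dense columns, the lower bounds show that Geo-map is enough. With ten equally likely values, $\epsilon=1$ and $n=30{,}000$, Theorem 5.3 rules out an improvement of even $0.1\%$. We have not optimized the constants in (2), and the exact value of $\delta_n^*(t)$ for $n\ge3$ remains open.

### 6.2 Release of Split Values

At the end of training, OpBoost also sends the noisy values at the chosen splits. Geo-map permits this at no further cost. Theorem 4.2 covers only the ranking, so Joint-map must keep its noisy values secret, and releasing split values requires a separate budget. The lower bounds apply whether or not values accompany the ranking.

## 7 Related Works

**Distance-based privacy and order.** Metric privacy was developed by Chatzikokolakis et al. [3]. Roy Chowdhury et al. [2] apply it to order-preserving encoding through an exponential mechanism. OpBoost [1] adopts that mechanism and proves (1). These two papers are the closest to ours. Other work protects an input ranking [12, 13] or the outcomes of pairwise comparisons [14]. Hu et al. [15] study matchings, including rank assignments, under metric privacy, and evaluate them by excess matching cost.

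**Optimal noise.** Ghosh et al. [4] prove that geometric noise is universally optimal for a count. Corollary 5.4 can also be derived from group privacy for trade-off functions [6] and the tightness of Tulap noise [7], and we do not claim it or Geo-map as a new idea. For $n=2$, the error $q^t/2$ is also achieved by adding Laplace noise to the difference, or by two-candidate permute-and-flip [9]. Kairouz et al. [8] prove that randomized response is optimal among interactive protocols with one bit per party. They use the product form of transcript probabilities, which a general dDP algorithm lacks. In our lower bound, $1+\tau t$ is the magnitude of the metric space $\epsilon\cdot\{0,\dots,t\}$, and $\nu/(1+q)$ is its weighting [10]. Inequality (10) is standard in that theory, and such weights also arise in the study of regular priors [11].

## 8 Conclusion

We have determined the best order-preserving probability under distance-based differential privacy, up to an absolute constant in the inversion probability, for every column length, distance and budget. Joint-map attains it by repairing isolated inversions at no privacy cost. As the column grows, the optimum converges to that of independent geometric noise, with relative error $O(1/n)$ for fixed $\epsilon$ and $t$.

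## A Proofs of Theorems

Sets of measure zero are ignored. For $y<y'$, write $m=(y+y')/2$ and $g=y'-y$. For integers $a,b$, put
$$L(a,b)=\ell(y-a)\,\ell(y'-b),\qquad \varphi(y,y')=\tau^2q^{[y']-[y]}.$$

**Lemma A.1.**

1. *If $V$ has density proportional to $q^{[v]}$ on $(c,\infty)$, then $p(V-c)$ is stochastically at most a standard exponential.*
2. *If $a<m<b$, then $L(b,a)=q^{b-a}\varphi$.*
3. *Each strip $\{a<m<a+1\}$ has $\varphi$-mass $\tau/2$. Under $\varphi$ normalized on the strip, $pg$ is stochastically at most a standard exponential.*

*Proof.* (1) Since $\int_v^\infty q^{[z]}dz\le q^{[v]}/p$, the hazard rate of $V$ is at least $p$.

(2) We have $[y]\le b$ and $[y']\ge a$, so $L(b,a)=\tau^2q^{b-[y]+[y']-a}$.

(3) Both $\varphi$ and $g$ are invariant under $(y,y')\mapsto(y+1,y'+1)$. The strip and the set $\{[y]=0\}$ are both fundamental domains for this shift, so we may use the latter. Its mass is $\tau^2(\frac12+\frac qp)=\frac\tau2$. For the last claim, condition on $y$ and apply part 1 to $y'$. ∎

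### A.1 Proof of Proposition 4.1

Privacy follows from $\ell(y\pm1)\ge q\ell(y)$.

Let $x_i=0$ and $x_j=t$. On the event $Y_j<Y_i$, the pair $(y,y')=(Y_j,Y_i)$ has density $L(t,0)$. Where $m<0$ we have $y<0$, so this density equals $q^tL(0,0)$. By symmetry of the noise, that region has mass $q^t/4$, and so does the region $m>t$. By Lemma A.1, the region $0<m<t$ has mass $q^t\tau t/2$. The total is $\delta_{\rm geo}(t)$. ∎

### A.2 Proof of Theorem 4.2

Joint-map is defined on all of $\mathbb Z^n$, and we prove privacy there. Fix a ranking $\pi$ and put $w_k=x_{\pi(k)}$. The active gaps depend only on the sorted vector $(y_k)$ and on $T=(T_k)$, and no two of them share a position. Summing over the initial rankings that Step 5 turns into $\pi$ gives
$$\Pr[\pi]=\int_{y_1<\dots<y_n}\mathbb E_T\Big[\prod_{k\text{ active}}K_k(w_k,w_{k+1})\prod_{k\text{ free}}\ell(y_k-w_k)\Big]\,dy.\tag{4}$$
Here a position is *free* if it is not an end of an active gap, and $K_k$ is the value at $(y,y')=(y_k,y_{k+1})$ of
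$$K(a,b)=L(a,b)\,\mathbf 1\{\text{not }b<m<a\}+L(b,a)\,\mathbf 1\{a<m<b\}.$$
If $a<b$, then $|[y]-b|+|[y']-a|\ge|[y]-a|+|[y']-b|$, so $L(b,a)\le L(a,b)$. Hence, for all $a,b$,
$$K(a,b)\le2L(a,b).\tag{5}$$

Fix a position $r$, and let $f(a)$ be (4) as a function of $w_r=a$. We shall prove that $f(a+1)\ge qf(a)$. Negating the column reverses the ranking in distribution, so the same inequality then gives $f(a-1)\ge qf(a)$. Together they imply $\epsilon$-dDP. For any function $F$ of $a$, write $\Delta F=F(a+1)-qF(a)$.

**Step 1: Reduction to gap $r$.** If position $r$ is free, its factor satisfies $\Delta\ell(y_r-a)\ge0$. If gap $r-1$ is active, the factor is $K(w_{r-1},a)$. Both of its indicators are nondecreasing in $a$, so its $\Delta$ is again nonnegative.

The integrand of $\Delta f$ can therefore be negative only where gap $r$ is selected. In particular we may assume $r<n$. Fix all coordinates except $(y,y')=(y_r,y_{r+1})$, and put
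$$u=y_{r-1},\qquad v=y_{r+2},\qquad b=w_{r+1},\qquad c=a+\tfrac12,$$
with $y_0=-\infty$ and $y_{n+1}=\infty$. Let $\Omega$ be the set of $(y,y')$ with $u<y<y'<v$ for which gap $r$ is selected. It suffices to show that the integral over $\Omega$ is nonnegative.

**Step 2: The factor of the pair.** Write $\Delta L$ and $\Delta K$ for $\Delta$ applied to $L(a,b)$ and $K(a,b)$, and put $\Lambda=\frac\tau2q^{|b-a-1|}$. We use two probability densities on $\{y<y'\}$:
$$\varphi_0=\tfrac2\tau\,\varphi\,\mathbf 1\{a<m<a+1\},\qquad \varphi_+=2(1+q)^2L(a+1,a+1)\,\mathbf 1\{y>c\}.$$
The second is the law of the ordered pair of two independent variables with density proportional to $q^{[z]}$ on $(c,\infty)$. We claim that
$$\Delta L\ge\Lambda\varphi_+,\qquad \Delta K\ge\Delta L-\Lambda\varphi_0.\tag{6}$$

The definition of $\ell$ gives $\Delta L=(1-q^2)L(a+1,b)\mathbf 1\{y>c\}$. Also $L(a+1,b)\ge q^{|b-a-1|}L(a+1,a+1)$. This proves the first inequality. For the second there are two cases.

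- If $b\le a$, note that $\Delta L$ vanishes where $m<a$. So $\Delta K=\Delta L-L(a+1,b)\mathbf 1\{a<m<a+1\}$. By Lemma A.1(2), the subtracted term is $\Lambda\varphi_0$.
- If $b\ge a+1$, use $L(b,a+1)\ge qL(b,a)$ on $\{a+1<m<b\}$. This gives $\Delta K\ge\Delta L-qL(b,a)\mathbf 1\{a<m<a+1\}$. The subtracted term is $q^2\Lambda\varphi_0\le\Lambda\varphi_0$.

**Step 3: The other factors.** On $\Omega$, gaps $r-1$ and $r+1$ are not selected. The selected gaps to the left are therefore those obtained by running the greedy scan on $y_1,\dots,y_{r-1}$ alone, and likewise to the right. They do not depend on $(y,y')\in\Omega$.

Let $A$ be the expected product of the factors in (4) belonging to positions below $r$, when gap $r-1$ is declared wide. Let $A'$ be the same expectation when it is declared not wide. The declaration can affect only whether gap $r-2$ is active. It changes at most one factor from $K$ to $L$, so $A'\ge A/2$ by (5). Define $B$ and $B'\ge B/2$ in the same way for positions above $r+1$. Empty products equal $1$. None of these four numbers depends on $a$ or on $(y,y')\in\Omega$.

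A gap of length $z$ fails to be wide with probability
$$\omega(z)=\min\{1,e^{(6-pz)/4}\}.$$
We use this formula for all real $z$, and set $\omega(\infty)=0$. Put $\omega_1=\omega(y-u)$ and $\omega_2=\omega(v-y')$. Gap $r$ contributes $K$ if both neighbouring gaps are wide, and $L$ otherwise. By independence of the thresholds, the integrand of $\Delta f$ on $\Omega$ equals
$$\big((1-\omega_1)A+\omega_1A'\big)\big((1-\omega_2)B+\omega_2B'\big)\Delta L+(1-\omega_1)(1-\omega_2)AB\,(\Delta K-\Delta L).$$
By (6) and the bounds on $A'$ and $B'$, it remains to prove
$$\int_\Omega\Big(1-\frac{\omega_1}2\Big)\Big(1-\frac{\omega_2}2\Big)\varphi_+\ \ge\ \int_\Omega(1-\omega_1)(1-\omega_2)\,\varphi_0.\tag{7}$$

**Step 4: Proof of (7).** Put $s_1=c-u$ and $s_2=v-c$. On the support of $\varphi_0$ we have $y<c+\frac12$ and $y'>c-\frac12$. So the right side of (7) is at most
$$\big(1-\omega(s_1+\tfrac12)\big)\big(1-\omega(s_2+\tfrac12)\big).$$
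We may assume that both factors are positive. Then $ps_1$ and $ps_2$ both exceed $11/2$.

Under $\varphi_+$, let $Z=y'-c$, so that $g<Z$. If $Z<\min\{s_1,s_2\}/2$, then
$$y-u\ge s_1-Z>g,\qquad v-y'=s_2-Z>g.$$
In that case gap $r$ is shorter than both of its neighbours, so it is selected. The left side of (7) is therefore at least $\mathbb E[\psi_{s_1}(Z)\psi_{s_2}(Z)]$, where
$$\psi_s(z)=\mathbf 1\{z<s/2\}\big(1-\tfrac12\omega(s-z)\big).$$
Both functions are nonincreasing in $z$. By Chebyshev's association inequality, this expectation is at least $\mathbb E\psi_{s_1}(Z)\cdot\mathbb E\psi_{s_2}(Z)$.

It is now enough to show $1-\mathbb E\psi_s(Z)\le\omega(s+\frac12)$ for $s\in\{s_1,s_2\}$. This is trivial for $s=\infty$. Otherwise let $h=e^{(6-ps)/4}$. By Lemma A.1(1), $pZ$ is stochastically at most the maximum of two independent standard exponentials. That maximum is distributed as a sum of independent exponentials of rates $1$ and $2$. Hence
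$$\Pr[Z\ge s/2]\le2e^{-ps/2}\le2e^{-23/8}h<0.113\,h,$$
$$\tfrac12\mathbb E\,\omega(s-Z)\le\tfrac h2\,\mathbb Ee^{pZ/4}\le\tfrac h2\cdot\tfrac43\cdot\tfrac87<0.762\,h.$$
Adding these,
$$1-\mathbb E\psi_s(Z)<\tfrac78h\le e^{-p/8}h=\omega(s+\tfrac12).$$
This proves (7) and the theorem. ∎

### A.3 Proof of Theorem 4.3

Let $x_i=0$ and $x_j=t$, and use the notation of Appendix A.1. Joint-map can invert the pair only if $Y_j<Y_i$. The part of this event with $m\notin(0,t)$ has probability $q^t/2$. On the other part, $(y,y')$ has density $q^t\varphi$, and the pair is repaired whenever it forms an active gap.

Let $T'$ be the threshold of the gap just below $y$, and $T''$ that of the gap just above $y'$. Use a fresh copy if the gap is infinite. Given all the noisy values, each is distributed as $T_1$. Suppose that no other noisy value lies in
$$[\,y-g-T',\ y'+g+T''\,].$$
Then the pair is adjacent, its gap is shorter than both neighbours, and both neighbours are wide. So the gap is active. This occurs together with $Y_j<Y_i$ and $0<m<t$ with positive probability, which proves the strict inequality.

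Given the noisy values, a union bound shows that the repair fails with probability at most
$$\sum_{k\ne i,j}\Pr\big[\,|Y_k-m|\le\tfrac32g+T_1\ \big|\ Y\,\big].$$
Fix $Y_k$ and $T_1$. Among the diagonal integer shifts of a point $(y,y')$, at most $3g+2T_1+1$ satisfy this inequality. By Lemma A.1(3), the set where it holds has $\varphi$-mass at most $\frac\tau2(3/p+2T_1+1)$. Since $\mathbb ET_1=10/p$, the expectation of this mass is at most $12\tau/p\le12$.

The inversion probability is thus at most $q^t/2+12(n-2)q^t$. Combining this with the bound $\delta_{\rm geo}(t)$ proves the theorem. ∎

### A.4 Proof of Lemma 5.2

We read the true values in the order of the output, and predict each one from those before it. Let $W_r$ be the value of the sample in position $r$. Let $\mathcal F_r$ be generated by $W_1,\dots,W_r$, and put $M=1+\tau t$. Counting inverted pairs by positions and by samples gives
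$$Q:=\sum_{r<s}\Pr[W_r=t,W_s=0]=\frac{n(n-1)\,\bar\delta}{(1+q)^2M^2}.\tag{8}$$

**Step 1: Consequences of privacy.** For a sequence $w$ and a ranking $\pi$, let $x^{\pi,w}$ be the column whose entry $\pi(r)$ is $w_r$. Then
$$\Pr[W=w]=\prod_r\frac{\nu(w_r)}{|\nu|}\cdot\sum_\pi\Pr[\mathcal A(x^{\pi,w})=\pi].$$
Changing $w_r$ changes one coordinate of each $x^{\pi,w}$. Now let $G(z)$ be either $\Pr[W_r=z\mid\mathcal F_{r-1}]$ or, for $s>r$, $\Pr[W_r=z,W_s=0\mid\mathcal F_{r-1}]$. Summing over the remaining coordinates shows that
$$G(z)/\nu(z)\le\kappa\,q^{-|z-z'|}\,G(z')/\nu(z')\qquad\text{for all }z,z'.$$
The sum $c_a=\sum_{z\ge a}\nu(z)q^{z-a}$ equals $1$ for $1\le a\le t$, and $1+q$ for $a=0$. Taking $z'=t$ and $z'=0$ therefore gives
$$G(t)\ge\frac{q^{t-a}}{\kappa c_a}\sum_{z\ge a}G(z),\qquad G(0)\ge\frac{q^a}{\kappa c_{t-a}}\sum_{z\le a}G(z).\tag{9}$$

**Step 2: A quadratic inequality.** For vectors on $\{0,\dots,t\}$, let
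$$\langle\rho,\rho'\rangle=\sum_{z,z'}\rho(z)\rho'(z')q^{|z-z'|}.$$
This form is positive semidefinite, since $q^{|z-z'|}$ is the covariance of a stationary autoregressive sequence. For every $a$ we have $\sum_z\nu(z)q^{|z-a|}=c_a+c_{t-a}-\nu(a)=1+q$. Thus $\langle\rho,\nu\rangle=(1+q)\sum_z\rho(z)$ and $\langle\nu,\nu\rangle=(1+q)^2M$. By Cauchy–Schwarz,
$$\langle\rho,\rho\rangle\ge\frac1M\Big(\sum_z\rho(z)\Big)^2.\tag{10}$$

**Step 3: From predictions to inversions.** Suppose that for each $r$ we have an $\mathcal F_{r-1}$-measurable probability vector $\rho_r$ and an $\mathcal F_r$-measurable variable $S_r\ge0$. Suppose also that, for constants $\eta,\sigma>0$:

- (i) $\mathbb E[S_r\mid\mathcal F_{r-1}]=1$ and $\mathbb E[S_r^2\mid\mathcal F_{r-1}]\le\sigma$;
- (ii) $\Pr[W_r=0\mid\mathcal F_{r-1}]\ge\eta\sum_z\rho_r(z)q^z$;
- (iii) for $s>r$, $\ \Pr[W_r=t,W_s=0\mid\mathcal F_{r-1}]\ge\eta\big(\sum_z\rho_r(z)q^{t-z}\big)\,\mathbb E[S_r\mathbf 1\{W_s=0\}\mid\mathcal F_{r-1}]$.

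Apply (iii) at $r$, then (ii) at $s$, and use $q^{z'-z}\ge q^{|z-z'|}$. This gives
$$\Pr[W_r=t,W_s=0]\ge\eta^2q^t\,\mathbb E\big[S_r\langle\rho_r,\rho_s\rangle\big]=\eta^2q^t\,\mathbb E\big[S_rS_s\langle\rho_r,\rho_s\rangle\big].$$
The equality follows from (i), because $S_r\langle\rho_r,\rho_s\rangle$ is $\mathcal F_{s-1}$-measurable. Next apply (10) to $\sum_rS_r\rho_r$. Since $\langle\rho_r,\rho_r\rangle\le1$,
$$2\sum_{r<s}S_rS_s\langle\rho_r,\rho_s\rangle\ge\frac1M\Big(\sum_{r\ne s}S_rS_s-(M-1)\sum_rS_r^2\Big).$$
By (i), the right side has expectation at least $n(n-1-\sigma\tau t)/M$. So $Q\ge\eta^2q^t\,n(n-1-\sigma\tau t)/(2M)$, and (8) yields
$$\bar\delta\ge\eta^2(1+q)^2\Big(1-\frac{\sigma\tau t}{n-1}\Big)\delta_{\rm geo}(t).\tag{11}$$

It remains to construct $\rho_r$ and $S_r$. In the next two steps all probabilities are conditional on $\mathcal F_{r-1}$.

**Step 4: Part (a).** Let $a\in\{0,\dots,t\}$ be a median of $W_r$, so that $\Pr[W_r\ge a]$ and $\Pr[W_r\le a]$ are both at least $1/2$. Let $\rho_r$ be the point mass at $a$, and let $S_r=\mathbf 1\{W_r\ge a\}/\Pr[W_r\ge a]$. Then (i) holds with $\sigma=2$. By (9), (ii) and (iii) hold with $\eta=1/(2\kappa(1+q))$. Inequality (11) becomes part (a).

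**Step 5: Part (b).** Let $\kappa=1$. Put $F(z)=\Pr[W_r\le z]$ and $h(z)=\Pr[W_r=z]/\nu(z)$. By Step 1, $h(z')\ge q^{|z-z'|}h(z)$. Summing against $\nu$ on either side of $z$ gives
$$1-F(z)\ge qh(z)\quad(z<t),\qquad F(z-1)\ge qh(z)\quad(z>0).$$

Let $a$ be the least value with $F(a)\ge q/(1+q)$. The second inequality at $z=t$ shows that $a\le t-1$. We claim that $F(a)\le1/(1+q)$. If $a=0$, this is the first inequality at $z=0$. If $a>0$, then
$$F(a)=F(a-1)+(1-q)h(a)\le F(a-1)/q<1/(1+q).$$

Hence $\lambda=\big((1+q)F(a)-q\big)/(1-q)$ lies in $[0,1]$. Give $\rho_r$ mass $\lambda$ at $a$ and mass $1-\lambda$ at $a+1$. Then
$$\sum_z\rho_r(z)q^z=(1+q)\,q^aF(a),\qquad \sum_z\rho_r(z)q^{t-z}=(1+q)\,q^{t-a-1}\big(1-F(a)\big).$$
Let $S_r=\mathbf 1\{W_r>a\}/(1-F(a))$. Then (i) holds with $\sigma=(1+q)/q$. Since $c_{a+1}=c_{t-a}=1$, the inequalities (9) give (ii) and (iii) with $\eta=1/(1+q)$. Finally $\sigma\tau=e^\epsilon-1$, so (11) becomes part (b). ∎

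### A.5 Proof of Theorem 5.3

By linearity it suffices to treat one pair of values, which we translate to $0$ and $t$. Let $I$ be the expected number of inverted pairs with these values. For Geo-map, $I=n(n-1)\mu(0)\mu(t)\delta_{\rm geo}(t)$.

Extend $\nu$ by zero. Given the column, mark each sample $i$ independently with probability $\mu_0\nu(X_i)/\mu(X_i)\le1$. The algorithm does not see the marks. The expected number of inverted pairs with values $0,t$ and both samples marked is therefore $I\mu_0^2/(\mu(0)\mu(t))$.

The number $k$ of marked samples is binomial with parameters $n$ and $\alpha=\mu_0|\nu|$. Condition on the marked set and on the unmarked values. The marked values are then i.i.d. with law $\nu/|\nu|$, and their relative ranking is an $\epsilon$-dDP function of them. By Lemma 5.2(b), the conditional expectation of the marked count is at least
$$\frac{k(k-1)-k(e^\epsilon-1)t}{|\nu|^2}\,\delta_{\rm geo}(t).$$
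This also holds for $k\le1$, where the expression is nonpositive. Now $\mathbb E\,k(k-1)=n(n-1)\alpha^2$ and $\mathbb E\,k=n\alpha$. Also $(e^\epsilon-1)t=e^\epsilon(1-q)t\le e^\epsilon|\nu|$. Averaging gives
$$I\ge n(n-1)\mu(0)\mu(t)\,\delta_{\rm geo}(t)\Big(1-\frac{e^\epsilon}{(n-1)\mu_0}\Big).\qquad∎$$
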